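# False-Name-Proof Strategic Diffusion with Optimal Two-Branch Reward Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A referral campaign should pay good recruiters well without paying people who recruit copies of themselves. We study this problem on directed acyclic referral networks with positive verifiable efforts and a diffusion budget of $\phi$ per unit of total effort. Shen, Feng, and Lopes (2019) proposed a mechanism intended to satisfy false-name-proofness, individual rationality, a budget constraint, monotonicity, and a subgraph constraint. We show that it is not false-name-proof, and we replace it with a mechanism that has all five properties and an optimal reward guarantee. Let $(g_j)_{j\ge0}$ be nonnegative and nondecreasing. Suppose that every player who is the only gateway to two independent branches, each of effort at least $2^j$, must receive a diffusion reward of at least $g_j$. This is compatible with the five properties if and only if $\sum_j g_j/2^{j+1}<\phi$. If the sum exceeds $\phi$, the budget alone rules it out, even on trees. Our mechanism also resists an attacker who hides referral links or adds effort. Like the earlier mechanism, it uses only a player's rooted subgraph and the indegrees of his successors.

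## Introduction

An organization that needs customers or workers can pay its participants to find more of them. Such campaigns often reward indirect referrals too, as in the winning entry to the DARPA red balloon challenge (Pickard et al. 2011). This invites *false-name attacks*, in which one person opens several accounts and collects commissions on his own work. The designer has to remove that temptation while still promising a substantial reward to someone who brings in a large crowd.

Most earlier work concerns trees. For identical efforts, Emek et al. (2011) obtain false-name-proof rewards from perfect binary subtrees, and Drucker and Fleischer (2012) do so by capping rewards. For arbitrary efforts, the Pachira lottery of Douceur and Moscibroda (2007) resists attacks, but each payment depends on the total effort in the whole tree. On general networks with a fixed total prize, Zheng et al. (2024) resist parallel attacks exactly, and other attacks approximately under a bound on the attacker's capacity.

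The closest results are those of Lv and Moscibroda (2013), whose budget is proportional to total effort and whose rewards depend only on a player's subtree. One of their two families allows unbounded rewards but resists only attacks that keep total effort fixed. The other also resists attacks that add effort, but pays each player at most a constant times his own effort. They prove that resistance to added effort conflicts with a *profitable opportunity* requirement, which applies even to a player with one direct successor.

Shen, Feng, and Lopes (2019) move to directed acyclic graphs, where a player may have several referrers. They state that their Multi-Winner Contests (MWC) mechanism is false-name-proof, individually rational, budget-constrained, monotonic, and subgraph-constrained. The first claim fails for every admissible choice of parameters (Proposition 1).

We introduce the *Branch Packing* (BP) mechanism, which has all five properties on every acyclic network with positive efforts. It goes beyond the earlier results in three ways.

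1. **It resists a larger class of attacks.** Replicas may refer each other in any acyclic pattern, accept referrals from anyone, hide the attacker's referral links, and change his total effort.
2. **It guarantees rewards, and the guarantee is optimal.** A player who is the only gateway to two independent branches of effort at least $2^j$ each earns at least $g_j$, whatever their shape and however small his own effort. BP does this for every nonnegative nondecreasing schedule with $\sum_j g_j/2^{j+1}<\phi$. No mechanism with the five properties does it for any other such schedule. For branches of effort $x$, a reward of order $x/\log^{1+\alpha}x$ is attainable for every $\alpha>0$, and one of order $x/\log x$ is not.
3. **It combines the advantages of the two Lv–Moscibroda families for players with at least two direct successors.** These players can earn unbounded rewards, although attacks with added effort are resisted.

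To our knowledge, the second and third results are new even on trees. We also prove that two limitations of BP are forced by the requirements. It pays only a bounded amount for trees that grow below successors shared with outsiders. Also, outside forests, a player can sometimes gain by keeping a real person out of the campaign. A variant removes the second limitation and remains monotonic on forests.

## Strategic Diffusion in Acyclic Networks

We follow the model of Shen, Feng, and Lopes (2019), with a broader notion of attack and one additional requirement.

### Preliminaries

A *network* is a finite directed acyclic graph $G=(V,E)$ in which every player $v$ has a verifiable effort $t_v>0$. An edge $(v,u)$ records that $v$ referred $u$. Players of indegree zero are *seeds*. A network is a *forest* if all indegrees are at most one. An *arrival* adds a new player who has no outgoing edges.

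Let $\kappa_v^+$ be the set of successors of $v$, direct or indirect, and let $V_v=\{v\}\cup\kappa_v^+$. For a vector $y$ indexed by players, write $y(X)=\sum_{u\in X}y_u$, and let $|y|$ be the sum of all its entries. Put $S_v=t(V_v)$ and $x_+=\max\{x,0\}$.

As in the MWC model, an edge into $u$ has weight $1/\deg^-(u)$. The *rooted subgraph* $G_v$ is the subgraph induced by $V_v$, together with its efforts and these weights. It therefore records the indegree in $G$ of every successor of $v$.

Player $v$ *dominates* $u$ if every path from a seed to $u$ contains $v$. Let $D(v)\subseteq V_v$ be the set of players that $v$ dominates, and let $D^\circ(v)=D(v)\setminus\{v\}$. In a forest, $D(v)=V_v$. Dominators were previously used against false names in diffusion auctions by Chen et al. (2022).

### Reward Mechanisms

Fix a task rate $\mu>0$ and a diffusion rate $\phi>0$, and let $\vartheta=\mu+\phi$.

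**Definition 1.** A *reward mechanism* assigns to each player of each network a payment $\pi(v)=\mu t_v+\pi_d(v)$, where $\pi_d(v)\ge0$ is his *diffusion reward*.

We write $\pi(v;G)$ when the network needs naming. A player with private cost coefficient $\delta_v>0$ has utility $\pi(v)-\delta_vt_v$.

### False-Name Attacks

**Definition 2 (Attack).** An *attack* at $v$ in $G$ is a network $G'$ on $(V\setminus\{v\})\cup R$, where $R$ is a nonempty set of new *replicas*, such that:

- $G'-R=G-v$, including efforts;
- every edge from $R$ to $V\setminus\{v\}$ ends at a direct successor of $v$ in $G$.

The attack is *basic* if $t(R)=t_v$ and collapsing $R$ to one node gives back $G$.

The chain, parallel, and hybrid attacks considered for MWC are all basic.

### Solution Concepts

Let $G[s]$ denote $G$ with the attacker's effort $t_v$ changed to $s$.

**Definition 3 (False-Name-Proofness).** A mechanism is *false-name-proof* if $\sum_{r\in R}\pi(r;G')\le\pi(v;G)$ for every basic attack. It is *strongly false-name-proof* if every attack, with $s=t(R)$, satisfies

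$$\sum_{r\in R}\pi(r;G')\le\pi(v;G[s]),\tag{1}$$

and if, in addition,

$$\pi(v;G[s])\le\pi(v;G)+\vartheta(s-t_v)\qquad\text{for all }s\ge t_v.\tag{2}$$

By (1), a single honest identity is as good as any attack, whatever the player's cost. By (1) and (2), a player with $\delta_v\ge\vartheta$ cannot gain from an attack that adds effort. This covers a buyer who makes extra purchases through fake accounts, the generalized attack of Lv and Moscibroda (2013).

**Definition 4 (Individual Rationality).** A mechanism is *individually rational* if $\pi_d(v)>0$ whenever $v$ has a successor, and every arrival strictly raises the reward of each predecessor of the newcomer and lowers no reward.

Thus every successor brings $v$ a positive amount. A referrer's utility is positive when $\delta_v\le\mu$, which is also assumed in the analysis of MWC.

**Definition 5 (Budget Constraint).** A mechanism is *budget-constrained* if $\sum_v\pi(v)\le\vartheta\,t(V)$ in every network. Equivalently, $\sum_v\pi_d(v)\le\phi\,t(V)$.

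**Definition 6 (Monotonicity).** Let $v_2\in\kappa^+_{v_1}$ and $v_3\in\kappa^+_{v_2}$, and let a newcomer of given effort arrive with one direct predecessor. A mechanism is *monotonic* if $v_1$ always earns at least as much when that predecessor is $v_2$ as when it is $v_3$.

**Definition 7 (Subgraph Constraint).** A mechanism is *subgraph-constrained* if $\pi(v)$ depends only on $G_v$, up to isomorphism.

These five requirements allow arbitrarily small diffusion rewards. Our additional requirement specifies how large the rewards must be.

Sets $X_1,\dots,X_k\subseteq D^\circ(v)$ are *independent branches* of $v$ if, for every $c\in\kappa_v^+$, the set $V_c$ meets at most one of them. Such sets are disjoint. In a forest, the subtrees rooted at the direct successors of $v$ are independent branches.

**Definition 8 (Guarantee).** A *schedule* is a sequence $g$ with $0\le g_0\le g_1\le\cdots$. A mechanism *guarantees* $g$ if $\pi_d(v)\ge g_j$ whenever $v$ has two independent branches, each of effort at least $2^j$. The *cost* of $g$ is

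$$\Gamma(g)=\sum_{j\ge0}\frac{g_j}{2^{j+1}}.$$

The designer may choose the unit of effort, so the smallest scale can be any positive amount.

A new mechanism is needed even for the five original requirements. All proofs are in the Appendix.

**Proposition 1.** For every admissible choice of its parameters, MWC admits a profitable basic attack by a chain of two replicas.

## Branch Packing Mechanism

BP first computes credits for a player at each scale $2^j$. It then deducts a fee at each scale and pays a weighted sum of what remains.

### Packing Credits

For a player $c$, let his *block* be $B(c)=V_c$. Given a scale $\tau>0$, a *packing* for $v$ is a vector $y$ that vanishes outside $D^\circ(v)$ and satisfies

$$0\le y_u\le t_u\quad\text{and}\quad y(B(c))\le\tau\qquad\text{for all }u,c\in D^\circ(v).\tag{3}$$

Let $Q_\tau(v)$ be the maximum of $|y|$ over all packings. In words, $v$ claims as much of the effort he dominates as he can, taking at most $\tau$ from any one block. Note that $Q_\tau(v)$ does not depend on $t_v$. His *net credit* is

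$$h_\tau(v)=\bigl(t_v+Q_\tau(v)-\tau\bigr)_+.\tag{4}$$

The fee in (4) equals the cap in (3). One replica can claim at most $\tau$ from the block of another, and the second replica earns nothing until it has paid a fee of $\tau$. This is the reason that splitting does not help.

### Diffusion Rewards

Fix a schedule with $\Gamma(g)<\phi$. Put $g_{-1}=0$ and

$$w_j=\frac{g_j-g_{j-1}}{2^j}\ge0,\qquad \varepsilon=\phi-\Gamma(g)>0.$$

Then $g_j=\sum_{i\le j}2^iw_i$. Exchanging the order of summation gives $\Gamma(g)=\sum_iw_i$, and so

$$\varepsilon+\sum_{j\ge0}w_j=\phi.\tag{5}$$

The diffusion reward is

$$\pi_d(v)=\varepsilon\,a(v)+\sum_{j\ge0}w_j\,h_{2^j}(v),\qquad a(v)=t_v\,\frac{S_v}{1+S_v}.\tag{6}$$

Both terms have antecedents. The bonus $a(v)$ is a contribution-deterministic reward of the kind introduced by Lv and Moscibroda (2013). It gives the five properties by itself (take $g=0$), but it never exceeds $t_v$.

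For the second term, consider a forest, and let $c$ range over the direct successors of $v$. Then $Q_\tau(v)=\sum_c\min\{S_c,\tau\}$, and

$$\sum_jw_jh_{2^j}(v)=f(S_v)-\sum_cf(S_c),\qquad f(x)=\sum_jw_j(x-2^j)_+.$$

Taking such differences of a convex function is the idea of Pachira (Douceur and Moscibroda 2007). Here the function is applied to absolute efforts instead of shares of the total, and its slope is bounded. The program (3) extends the formula to overlapping branches.

### The BP Mechanism

**Algorithm 1 (Branch Packing).** For each player $v$:

1. Find $V_v$ and $D(v)$, and compute $a(v)$.
2. For each $j\ge0$ with $2^j<S_v$, maximize $|y|$ subject to (3) with $\tau=2^j$, and compute $h_{2^j}(v)$.
3. Pay $\mu t_v+\pi_d(v)$ according to (6).

The omitted scales contribute nothing, because $t_v+Q_\tau(v)\le S_v$. Each player requires $O(\log(2+t(V)))$ linear programs with fewer than $|V|$ variables. Given rational efforts and rational values of $\mu$, $\varepsilon$ and the relevant $w_j$, the running time is polynomial, though we do not match the $O(|V|^2+|V||E|)$ bound stated for MWC.

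Theorems 1–6 hold on all networks, for every schedule with $\Gamma(g)<\phi$. The first is proved by merging the packings of all the replicas into one packing for the attacker.

**Theorem 1 (False-Name-Proofness).** BP is strongly false-name-proof. Inequality (1) is strict when $|R|\ge2$.

An arrival leaves existing packings feasible and raises the bonus of every predecessor.

**Theorem 2 (Individual Rationality).** BP is individually rational.

An entire network can be viewed as an attack by one isolated player, so Theorem 1 also bounds the total payment.

**Theorem 3 (Budget Constraint).** BP is budget-constrained.

A newcomer placed further down belongs to more blocks and is harder to claim.

**Theorem 4 (Monotonicity).** BP is monotonic.

The edge weights in $G_v$ reveal which successors have outside referrers, and this determines $D(v)$.

**Theorem 5 (Subgraph Constraint).** BP is subgraph-constrained.

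At each scale, one large branch covers the fee and every further one is paid.

**Theorem 6 (Guarantee).** Under BP, a player with $k\ge2$ independent branches, each of effort at least $2^j$, has $\pi_d(v)\ge(k-1)g_j$. In particular, BP guarantees $g$.

## Optimality

We first show that no better schedule is possible, and then examine the limitations of BP.

### Attainable Schedules

**Theorem 7 (Exact Threshold).** For every schedule $g$, the following are equivalent.

1. $\Gamma(g)<\phi$.
2. Some mechanism on all networks guarantees $g$ and is strongly false-name-proof, individually rational, budget-constrained, monotonic, and subgraph-constrained.
3. Some mechanism on forests guarantees $g$ and is individually rational, budget-constrained, and subgraph-constrained.

If $\Gamma(g)>\phi$, no budget-constrained mechanism guarantees $g$, even on trees.

Thus false-name-proofness, monotonicity, and multiple referrers do not reduce the set of attainable schedules.

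For example, take $w_j$ to be a small multiple of $(j+1)^{-1-\alpha}$ with $\alpha>0$. Since $g_j\ge2^jw_j$, two independent branches of effort $x$ earn $\Omega(x/\log^{1+\alpha}x)$. A guarantee of $\Omega(x/\log x)$ has infinite cost.

With an unbounded schedule, a player of fixed effort and any number $k\ge2$ of direct successors can earn arbitrarily much. With one direct successor we have $Q_\tau(v)\le\tau$, and hence $\pi(v)\le\vartheta t_v$, in agreement with the impossibility theorem of Lv and Moscibroda (2013). The budget itself forbids a positive guarantee for one branch, as a long path of players with tiny efforts above one heavy player shows.

### Shared Successors and Exclusion

A successor whom $v$ does not dominate affects only the bounded bonus $a(v)$. One might hope to pay $v$ a fixed share of the effort that grows below such a successor. The original requirements exclude this.

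**Theorem 8 (Shared Successors).** Let $\pi$ be false-name-proof, budget-constrained, monotonic, and subgraph-constrained on all networks. Let $v$ be a player of a network $H$, and let $M$ be the total effort in $H_v$. Obtain $G$ from $H$ by any sequence of arrivals in which each newcomer has one direct predecessor, who is either an earlier newcomer or a successor of $v$ in $H$ that $v$ does not dominate. Then $\pi(v;G)\le\vartheta M$.

Definition 2 lets an attacker hide links, but all real players stay in the network. He might instead prevent some of them from joining. Call a mechanism *exclusion-proof* if deleting a set $X\subseteq D^\circ(v)$ never raises $\pi(v)$. On general networks, a nonzero guarantee forces a choice between this property and monotonicity. Either choice is available for every schedule with $\Gamma(g)<\phi$.

**Theorem 9 (Exclusion).**

1. A mechanism that is budget-constrained, monotonic, and exclusion-proof on all networks guarantees only the zero schedule.
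2. Let $\Gamma(g)<\phi$, and modify BP by taking $B(c)=D(c)$. The resulting mechanism is exclusion-proof and satisfies the conclusions of Theorems 1, 2, 3, 5, and 6. On forests it coincides with BP, and so it is monotonic there.

## Conclusion

We have determined which two-branch reward schedules are compatible with false-name-proofness, individual rationality, the budget constraint, monotonicity, and the subgraph constraint on acyclic referral networks. They are exactly those with $\sum_jg_j/2^{j+1}<\phi$, and Branch Packing attains each of them against an enlarged class of attacks.

Several questions remain. Our attacker is a single person, and real players can gain under BP by merging their accounts. Our guarantees hold in the worst case and do not identify the schedule that maximizes equilibrium effort. It would also be useful to obtain the same properties without solving linear programs.

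## Appendix

### Facts about Dominance

**Lemma 1.** In every network:

(a) Dominance is a partial order, and any two dominators of the same player are comparable.

(b) If $u\in D(v)$ and some path from $c$ to $u$ avoids $v$, then $c\in D^\circ(v)$.

(c) A successor $u$ of $v$ lies outside $D(v)$ if and only if $u\in V_w$ for some $w\in\kappa_v^+$ that has a direct predecessor outside $V_v$.

*Proof.* (a) Reflexivity is immediate, transitivity follows by taking initial segments of paths, and antisymmetry follows from acyclicity. Let distinct players $b$ and $c$ dominate $u$. Both lie on a path from a seed to $u$, say with $b$ first. A path from a seed to $c$ avoiding $b$ could be continued to $u$ while avoiding $b$. Hence $b$ dominates $c$.

(b) We have $c\ne v$. A path from a seed to $c$ avoiding $v$ would extend to such a path to $u$.

(c) A path from a seed to $u$ that avoids $v$ starts outside $V_v$. Take $w$ to be its first vertex in $V_v$. Conversely, let $p\notin V_v$ be a direct predecessor of $w$. Any path from a seed to $p$ avoids $v$, and by acyclicity so does its continuation through $w$ to $u$. ∎

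### Proof of Proposition 1

MWC has parameters $0<\lambda<1$, $\eta\ge\lambda/2$, and $0<\sigma\le1$. On a path, it gives a non-seed player $x$

$$b_x=\eta t_x^2+t_x\sum_{u\in\kappa_x^+}t_u\lambda^{\operatorname{dist}(x,u)},\qquad 
\pi_d(x)=\frac{b_x^\sigma}{\sum_{u\in V_x}b_u^\sigma}\;\phi\,\bigl(\theta t_x+t(\kappa_x^+)\bigr).$$

The published formula has $\theta=0$. We also treat $\theta=1$, in which a player's own effort enters his prize.

Take a path $p\to v\to u$ with $t_v=2$ and $t_u=\zeta$. Then $\pi_d(v)\le\phi(2\theta+\zeta)$. Replace it by $p\to r_1\to r_2\to u$ with $t_{r_1}=t_{r_2}=1$. Task rewards do not change.

As $\zeta\to0$, the credits $b_u,b_{r_2},b_{r_1}$ tend to $0,\eta,\eta+\lambda$. The replicas' total diffusion reward therefore tends to $\phi(\theta+q(\theta+1))$, where

$$q=\frac{(\eta+\lambda)^\sigma}{(\eta+\lambda)^\sigma+\eta^\sigma}>\frac12.$$

This limit exceeds $2\theta\phi$ for both values of $\theta$, so the attack is profitable for small $\zeta$. ∎

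### Proof of Theorem 1

Fix an attack $(G',R)$ at $v$, and let $s=t(R)$. Primes denote quantities computed in $G'$. We use three facts.

**(F1)** *For every $r\in R$, $D'(r)\setminus R\subseteq D^\circ(v)$.* If $u\in V\setminus D(v)$, there is a path in $G-v=G'-R$ from a seed of $G$ to $u$. That seed is not a direct successor of $v$, so it is still a seed in $G'$. Hence no replica dominates $u$.

**(F2)** *If $c\in D^\circ(v)$ and $u\in B(c)$, then $u\in B'(c)$, and $G'$ has a path from $c$ to $u$ avoiding $R$.* By acyclicity, paths of $G$ that start at $c$ lie in $G-v$.

**(F3)** *In every network, $D(c)\subseteq B(c)$, and $B(c)\subseteq B(b)$ whenever $c\in B(b)$.* This is immediate from $B(c)=V_c$.

The main task is to prove, for every $\tau>0$, that

$$\sum_{r\in R}h'_\tau(r)\le\bigl(s+Q_\tau(v)-\tau\bigr)_+.\tag{7}$$

*Step 1: trimming the replicas' packings.* Let $P=\{r\in R:h'_\tau(r)>0\}$. We may assume $P\ne\emptyset$. By Lemma 1(a), dominance in $G'$ arranges $P$ as a rooted forest, in which the parent of a replica is its closest strict dominator in $P$. Let $K(r)$ be the set of children of $r$ in this forest. Then

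$$\sum_{r\in P}|K(r)|\le|P|-1.\tag{8}$$

Every member of $P$ strictly dominated by $r$ is dominated by a member of $K(r)$.

For $r\in P$, take an optimal packing $y^r$ for $r$ in $G'$. Obtain $z^r$ from $y^r$ by setting it to zero on $\bigcup_{b\in K(r)}B'(b)$. Each $b\in K(r)$ is strictly dominated by $r$, so $y^r(B'(b))\le\tau$. Therefore

$$|z^r|\ge Q'_\tau(r)-\tau|K(r)|.\tag{9}$$

*Step 2: the trimmed packings do not interfere.* We claim the following.

> (∗) For every player $c$ of $G'$, at most one $r\in P$ both dominates $c$ and has $z^r(B'(c))>0$.

Suppose two replicas do. By Lemma 1(a), one of them, say $r$, strictly dominates the other. Some $b\in K(r)$ then dominates the other, and hence dominates $c$. By (F3), $B'(c)\subseteq B'(b)$. But $z^r$ vanishes on $B'(b)$, a contradiction.

Let $z=\sum_{r\in P}z^r$. If $z^r_u>0$, then $r$ dominates $u$ and $z^r(B'(u))>0$. By (∗), at most one summand is positive at $u$, so $z_u\le t_u$.

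Moreover, $z$ vanishes on $P$. Indeed, $z^r$ is supported on players strictly dominated by $r$, and any such member of $P$ lies in $D'(b)\subseteq B'(b)$ for some $b\in K(r)$. Consequently

$$z(R)\le t(R\setminus P).\tag{10}$$

*Step 3: a packing for $v$.* Let $y$ be the restriction of $z$ to $V\setminus\{v\}$, with $y_v=0$. By (F1) it vanishes outside $D^\circ(v)$, and we have seen that $0\le y_u\le t_u$.

Fix $c\in D^\circ(v)$, and suppose that $z^r_u>0$ for some $u\in B(c)$. By (F2) and Lemma 1(b), $r$ strictly dominates $c$ in $G'$, and $z^r(B'(c))>0$. By (∗) there is only one such $r$. Hence

$$y(B(c))=z^r(B(c))\le y^r(B'(c))\le\tau.$$

If there is no such $r$, then $y(B(c))=0$. So $y$ is a packing for $v$, and (10) gives

$$|z|\le Q_\tau(v)+t(R\setminus P).$$

Combining this with (8) and (9), we obtain

$$\sum_{r\in R}h'_\tau(r)=t(P)+\sum_{r\in P}Q'_\tau(r)-\tau|P|\le t(P)+|z|-\tau\le s+Q_\tau(v)-\tau.$$

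This proves (7). Its right side is the net credit of $v$ in $G[s]$.

*Step 4: the bonus.* Let $A=t(\kappa_v^+)$. On a path of $G'$ from a replica to a real player, the part after the last replica starts at a direct successor of $v$ and lies in $G-v$. Thus $V'_r\subseteq R\cup\kappa_v^+$, and $S'_r\le s+A$. It follows that

$$\sum_{r\in R}a'(r)\le s\,\frac{s+A}{1+s+A},\tag{11}$$

and the right side is the bonus of $v$ in $G[s]$. If $|R|\ge2$, the last replica in a topological order reaches no other replica, so (11) is strict. Task rewards are equal on the two sides of (1). Hence (7) and (11) prove (1), strictly when $|R|\ge2$.

*Step 5: added effort.* The bonus in $G[s]$ equals $s-s/(1+s+A)$, whose slope in $s$ is at most one. Each net credit also has slope at most one. By (5), $\pi(v;G[s])$ grows with $s$ at rate at most $\mu+\phi=\vartheta$. This proves (2). ∎

### Proof of Theorem 2

We have $\pi_d(v)\ge\varepsilon a(v)>0$. A newcomer $x$ lies on no path to an old player. His arrival therefore changes the sets $D(c)$ and $B(c)$ of old players at most by adding $x$. Every old packing, extended by $y_x=0$, remains a packing, so no net credit falls. If $v$ is a predecessor of $x$, then $S_v$ and $a(v)$ strictly increase. Otherwise they are unchanged. ∎

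### Proof of Theorem 3

A network of total effort $T$ is an attack, with $R=V$, on the network consisting of one player of effort $T$. By (1) and (5),

$$\sum_v\pi_d(v)\le\varepsilon\,\frac{T^2}{1+T}+\sum_jw_j(T-2^j)_+\le\phi T.\qquad∎$$

### Proof of Theorem 4

Let $G^2$ and $G^3$ be the networks in which the newcomer $x$ is attached to $v_2$ and to $v_3$, respectively. The bonus of $v_1$ is the same in both. It suffices to show that, at every scale, a packing $y$ for $v_1$ in $G^3$ is also one in $G^2$.

Dominance among old players is the same in both networks, and $v_1$ dominates $x$ in $G^i$ exactly when he dominates $v_i$. If he dominates $v_3$, then he dominates $v_2$ by Lemma 1(b). So the support of $y$ is admissible in $G^2$.

An old player who reaches $v_2$ also reaches $v_3$. His block in $G^2$ is thus contained in his block in $G^3$, and his constraint still holds. The only other possible constraint is $y_x\le\tau$. Either it is also imposed in $G^3$, or $y_x=0$. ∎

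### Proof of Theorem 5

The weights in $G_v$ give the indegree in $G$ of each successor of $v$. Comparing it with his indegree inside $G_v$ shows whether he has a direct predecessor outside $V_v$. By Lemma 1(c), this determines $D(v)$. The blocks and efforts in (3), as well as $S_v$, are also determined by $G_v$. ∎

### Proof of Theorem 6

Let $X_1,\dots,X_k$ be the branches, and let $\tau\le2^j$. Put $y_u=\tau t_u/t(X_\ell)$ for $u\in X_\ell$, and $y_u=0$ elsewhere. Then $y_u\le t_u$ and $y(X_\ell)=\tau$. Each block in (3) meets at most one branch, so $y$ is a packing. Hence $Q_\tau(v)\ge k\tau$ and $h_\tau(v)\ge(k-1)\tau$. Therefore

$$\pi_d(v)\ge(k-1)\sum_{i\le j}w_i2^i=(k-1)g_j.\qquad∎$$

### Proof of Theorem 7

Theorems 1–6 show that statement 1 implies statement 2. Restriction to forests shows that 2 implies 3.

Assume statement 3. Take a perfect binary tree of height $n$, and give each internal node effort $\zeta>0$. Replace each leaf by a path of two players of effort $1/2$. The total effort is less than $2^n(1+\zeta)$.

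The upper players of these $2^n$ paths have isomorphic rooted subgraphs. By the subgraph constraint and individual rationality, each receives the same diffusion reward $\beta>0$, which does not depend on $n$ or $\zeta$.

For $0\le j<n$, there are $2^{n-j-1}$ internal nodes at height $j+1$ in the original binary tree. Each has two subtrees of effort at least $2^j$, and so receives at least $g_j$. Dividing the budget inequality by $2^n$ gives

$$\beta+\sum_{j<n}\frac{g_j}{2^{j+1}}\le\phi(1+\zeta).$$

Letting $\zeta\to0$ and $n\to\infty$ yields $\Gamma(g)\le\phi-\beta<\phi$.

If only the budget constraint and the guarantee are assumed, the same count without the term $\beta$ gives $\Gamma(g)\le\phi$. ∎

### Proof of Theorem 8

For each successor $w$ of $v$ in $H$, let $d_w$ be the number of his direct predecessors outside $H_v$. Fix $n\ge1$ and $\zeta>0$, and build a network $L$ as follows.

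- Take $n$ disjoint copies of $H_v$, with roots $v_1,\dots,v_n$, and raise the effort of each root by $\zeta$.
- Add a player $x$ of effort $\zeta$, with an edge from every $v_i$.
- Give each copy of each $w$ with $d_w\ge1$ an edge from $x$, and edges from $d_w-1$ new seeds of effort $\zeta$.

This graph is acyclic, and every copy of a successor $w$ has the indegree that $w$ has in $H$. Let $L_i$ be $L$ with the newcomers of $G$ attached to copy $i$ as they are attached in $G$.

In $L_i$, split $v_i$ into $r_0$ of effort $\zeta$ and $r_1$ of effort $t_v$. Let $r_0$ refer $r_1$ and $x$, and let $r_1$ refer the other direct successors of $v_i$. This is a basic attack, and the rooted subgraph of $r_1$ is isomorphic to $G_v$. Since payments are nonnegative, the subgraph constraint and false-name-proofness give

$$\pi(v;G)\le\pi(v_i;L_i).$$

By Lemma 1(c), the direct predecessor of every newcomer in $L_i$ is a successor of $x$, and $x$ is a successor of $v_i$. Reattach the newcomers directly to $x$, one at a time, in reverse order of arrival. Each has no outgoing edges when he is moved, so by monotonicity no move lowers the reward of $v_i$.

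The final network $L^*$ is the same for all $i$. Hence

$$n\,\pi(v;G)\le\sum_{i=1}^n\pi(v_i;L^*).$$

Let $N$ be the total effort of the newcomers. Applying the budget constraint to $L^*$ and letting $\zeta\to0$ gives $n\,\pi(v;G)\le\vartheta(nM+N)$. Now divide by $n$ and let $n\to\infty$. ∎

### Proof of Theorem 9

*Part 1.* Suppose the mechanism guarantees $g$, and fix $j$. Take a path $v_1\to\dots\to v_{n+1}$. For each $i\le n$, add players $p_i$ and $q_i$, each referred by both $v_i$ and $v_{n+1}$. Give all $3n+1$ players effort $1/n$. Form $H_i$ by attaching one newcomer of effort $2^j$ to $p_i$ and another to $q_i$.

Deleting $D(v_{i+1})\subseteq D^\circ(v_i)$ from $H_i$ leaves a tree in which $v_i$ has two subtrees of effort at least $2^j$. The guarantee and exclusion-proofness therefore give $\pi(v_i;H_i)\ge g_j$.

In $H_i$, both $p_i$ and $q_i$ are successors of $v_{n+1}$. By monotonicity, moving the two newcomers to $v_{n+1}$ does not lower the reward of $v_i$. The resulting network is the same for every $i$, so the budget gives

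$$ng_j\le\vartheta\,(4+2^{j+1}).$$

Since $n$ is arbitrary, $g_j=0$.

*Part 2.* Now $B(c)=D(c)$. On forests this equals $V_c$, so the two mechanisms agree there.

The proof of Theorem 1 uses the definition of the blocks only through (F2) and (F3). Fact (F3) follows from Lemma 1(a). The path required by (F2) exists because $D(c)\subseteq V_c$. It remains to show that $D(c)\subseteq D'(c)$ for $c\in D^\circ(v)$.

Suppose $u\in D(c)$ and some path from a seed of $G'$ to $u$ avoids $c$. Its longest final segment without replicas lies in $G-v$, and starts at either a seed of $G$ or a direct successor of $v$. In the second case, prepend a path of $G$ from a seed to $v$, which avoids $c$ by acyclicity. In both cases we obtain a path of $G$ from a seed to $u$ that avoids $c$, a contradiction. So Theorem 1 holds for the variant.

The proofs of Theorems 2 and 3 are unchanged. For Theorem 5, Lemma 1(c) determines $D(c)$ from $G_v$ for every $c\in V_v$. The proof of Theorem 6 applies because $D(c)\subseteq V_c$.

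Finally, let $X\subseteq D^\circ(v)$, and let bars denote quantities in $\bar G=G-X$. Clearly $\bar S_v\le S_v$. To prove exclusion-proofness, it suffices to show that every packing $y$ for $v$ in $\bar G$, extended by zero, is a packing in $G$.

A path of $G$ that starts at a seed and avoids $v$ avoids all of $D(v)$, and so survives in $\bar G$. Hence $\bar D(v)\subseteq D(v)$, and the support of $y$ is admissible.

Let $c\in D^\circ(v)$. If $y(D(c))=0$, the constraint for $c$ holds. Otherwise, consider any $u\in D(c)$ with $y_u>0$. Every path from a seed of $\bar G$ to $u$ passes through $v$. Its part from $v$ to $u$, preceded by a path of $G$ from a seed to $v$, must contain $c$. By acyclicity, $c$ lies in the part after $v$.

Thus $c\notin X$ and $u\in\bar D(c)$. By Lemma 1(b), $v$ strictly dominates $c$ in $\bar G$. Therefore $y(D(c))\le y(\bar D(c))\le\tau$. ∎
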